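# Planar Conjugate Gradient Directions in Truncated Newton Methods: Dimension-Free Bounds and Singular Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fasano showed that the planar conjugate gradient Algorithm FLR gives a gradient related direction if the Hessians are uniformly nonsingular. His constants deteriorate linearly with the dimension. Working in exact arithmetic, we strengthen this theorem for the same direction. After a cost-free change of the stopping test, a uniform angle condition holds for every symmetric Hessian, singular or not. The guaranteed descent grows quadratically with the number of inner steps, as long as the minimal residual stays large. For nonsingular Hessians, we bound the length and the angle independently of the dimension; for Hessians of norm at most one and small thresholds, we determine the worst case of both up to absolute factors. We also give a threshold-free variant and an unregularized truncated Newton method based on it. If the level set is compact and the Hessian is bounded and Lipschitz continuous, this method reaches a gradient norm $\epsilon_g$ with $O(\epsilon_g^{-7/4})$ Hessian-vector products.

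**Key Words.** Planar conjugate gradient method, gradient related directions, singular Hessians, truncated Newton method, worst-case complexity.

## 1. Introduction

We study the search directions obtained when a planar conjugate gradient (CG) method is applied to the Newton equation

$$H_k d+g_k=0. \tag{1}$$

Here, $g_k=\nabla f(x_k)$, $H_k=\nabla^2 f(x_k)$, and $f\in\mathcal C^2(\mathbb R^n)$ is a possibly nonconvex function to be minimized. A planar method passes over a small CG pivot by solving (1) on a plane instead of a line, so it can go on when $H_k$ is indefinite. For use in a line search, the resulting direction should be gradient related:

$$-g_k^Td_k\ge c_1\|g_k\|^2,\qquad \|d_k\|\le c_2\|g_k\|,\qquad c_1,c_2>0. \tag{2}$$

In Ref. 1, Fasano builds from Algorithm FLR (Ref. 2) the direction $d=d^P+d^N+d^{Pla}$. Its three parts collect the steps of positive curvature, the steps of negative curvature, and the planar steps. The first two parts go back to Refs. 3 and 4. Let $\lambda_m,\lambda_M$ be the extreme absolute values of the eigenvalues of $H_k$, let $\kappa=\lambda_M/\lambda_m$, and let $\epsilon$ be the curvature threshold of the algorithm. Theorem 2.1 of Ref. 1 establishes (2) with

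$$c_1=\min\{1/\lambda_M,\,1/\lambda_M^2\},\qquad c_2=3n\max\{1/\epsilon,\,1/\lambda_m^2\}. \tag{3}$$

This result has two limitations. First, the cosine $c_1/c_2$ that it guarantees between $d_k$ and $-g_k$ decays like $1/n$. Second, it requires $\lambda_m$ to stay away from zero, although the Hessian is singular somewhere on every path from an indefinite region to a nondegenerate minimizer.

We obtain the following improvements.

- **(i)** For every symmetric $H_k$, the cosine is at least $(2\sqrt2/3)\rho$, where $\rho$ is the relative minimal residual before the last inner step. Stopping on this residual therefore gives a uniform angle condition with no spectral assumption (Theorem 2.1, Corollary 2.1).
- **(ii)** After $m$ inner steps, $c_1$ can be multiplied by $\max\{1,\frac23(m-1)^2\rho^2\}$.
- **(iii)** For nonsingular $H_k$, one can take $c_2=\min\{n,4\kappa,8\lambda_M/\epsilon\}/\epsilon+3/\lambda_m^2$, and the cosine is at least $\sqrt{c_1/c_2}$. Under the normalization $\lambda_M\le1$, and for small $\epsilon$ and $\lambda_m$, the length and angle bounds are optimal up to absolute factors (Theorem 4.1).
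- **(iv)** A threshold-free pivot rule gives $c_1=1/\lambda_M$ and, for nonsingular $H_k$, $c_2=18\lambda_M/\lambda_m^2$ (Theorem 2.2). It leads to the complexity bound stated in the abstract (Theorem 3.1).

Descent directions for indefinite Newton equations have also been derived from a modified Bunch–Kaufman factorization (Ref. 5) and from modifications of the Lanczos matrix (Refs. 6, 7). Those directions differ from the one of Ref. 1, for which we know no earlier form of (i)–(iii).

Our starting point is the classical link between CG and minimal residuals (Refs. 8, 9). The closest precedent for (i) is in the work of Liu and Roosta (Refs. 10, 11) and of Zeng et al. (Ref. 12) on MINRES (Ref. 13). They stop at the first residual of nonpositive curvature and control its angle through the residual norm. We carry that idea past any number of negative and planar steps.

Regularized Newton-CG methods reach a gradient norm $\epsilon_g$ with $O(\epsilon_g^{-7/4})$ Hessian-vector products up to logarithmic factors (Refs. 14, 15). A smaller exponent is available if the third derivative is also Lipschitz continuous (Ref. 16). For gradient methods, the order $\epsilon_g^{-7/4}$ is attained (Ref. 17) and is optimal (Ref. 18). Our product count has this order, with no logarithm and no regularization of (1). In exchange, our count of outer iterations has a logarithmic factor that Refs. 14, 15 avoid, and we treat only first-order stationarity.

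Norms are Euclidean and arithmetic is exact. We set $\kappa=\infty$ for a singular matrix. For $h\ne0$, we write $\cos(h)=-g^Th/(\|g\|\|h\|)$, where $g$ is the current gradient. We often use the fact that, for $c>0$, the inequality $\cos(h)\ge c$ is preserved by positive combinations.

Section 2 proves the bounds for the planar direction. Section 3 applies them to a truncated Newton method. Section 4 gives the worst-case examples, and Section 5 concludes.

## 2. Planar Methods for the Newton Equation

We drop the subscript $k$ and put $b=-g\neq0$. Let $\mathcal K_j=\operatorname{span}\{b,Hb,\dots,H^{j-1}b\}$, with $\mathcal K_0=\{0\}$, and let $N$ be the largest dimension of these spaces. The relative minimal residuals are

$$\rho_j=\min_{w\in\mathcal K_{j-1}}\|b-Hw\|/\|b\|,\qquad 1=\rho_1\ge\rho_2\ge\cdots.$$

An index $i\le N+1$ is *regular* if the bilinear form of $H$ is nondegenerate on $\mathcal K_{i-1}$. At a regular index, there is a unique $y_i\in\mathcal K_{i-1}$ with $r_i=b-Hy_i\perp\mathcal K_{i-1}$. There are also unique vectors

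$$p_i\in r_i+\mathcal K_{i-1},\qquad q_i\in Hp_i+\mathcal K_{i-1}$$

which are $H$-conjugate to $\mathcal K_{i-1}$. Since $b-r_i\in H\mathcal K_{i-1}$, we have $p_i^Tr_i=p_i^Tb$ and $q_i^Tr_i=q_i^Tb$.

A *run* of $m\ge1$ steps is a sequence of regular indices $1=i_1<\dots<i_m\le N$, with a step of one of two kinds at each index. A *standard* step requires $p_i^THp_i\ne0$ and leads from $i$ to $i+1$. A *planar* step requires $Hp_i\ne0$, has a weight $\sigma_i>0$, and leads from $i$ to $i+2$. For the two kinds, we define respectively

$$S_i=\frac{p_ip_i^T}{|p_i^THp_i|},\qquad S_i=\sigma_i\left[\frac{p_ip_i^T}{\|Hp_i\|^2}+\frac{q_iq_i^T}{\|Hq_i\|^2}\right]. \tag{4}$$

Lemma 2.1 below shows that $Hq_i\neq0$ at a planar step. The direction of the run is

$$d=\sum_i t_i=Sb,\qquad t_i=S_ib,\qquad S=\sum_iS_i. \tag{5}$$

The terms $t_i$ are mutually conjugate. If $Hb=0$, no step is possible and one takes $d=b$, as in Ref. 1.

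**Rule R1.** The step is standard if and only if $|p_i^THp_i|\ge\epsilon_i\|p_i\|^2$, where $\epsilon_i\ge\epsilon>0$. All the weights equal 1.

This rule is Algorithm FLR. Indeed, the recurrences in Table 3 of Ref. 1 conjugate $r_i$ and $Hp_i$ against the vectors of the preceding step. Conjugacy to older steps is automatic, because $r_i$ and $Hp_i$ are orthogonal to $\mathcal K_{i-1}\supset H\mathcal K_{i-2}$. This does not require $H$ to be nonsingular. Hence, under Rule R1, (5) is exactly $d^P+d^N+d^{Pla}$, and $d^P+d^N$ is the sum of its standard terms.

For the analysis, let $v_1=b/\|b\|,v_2,\dots,v_N$ be the orthonormal Lanczos vectors:

$$Hv_j=\beta_{j-1}v_{j-1}+a_jv_j+\beta_jv_{j+1}. \tag{6}$$

Here, $\beta_j>0$ for $1\le j<N$ and $\beta_N=0$; quantities with an index outside $1,\dots,N$ are zero. Define

$$u_1=1,\qquad \beta_{j-1}u_{j-1}+a_ju_j+\beta_ju_{j+1}=0\quad(j<N),\qquad z_j=\sum_{l\le j}u_lv_l. \tag{7}$$

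**Lemma 2.1.** Let $\|b\|=1$.

(a) For $j\le l\le N$, we have $b^Tz_j=1$ and $z_j^Tz_l=\|z_j\|^2$. The minimal residual over $\mathcal K_{j-1}$ is $z_j/\|z_j\|^2$, so that $\rho_j=1/\|z_j\|$. For $j<N$,

$$Hz_j=\beta_j(u_jv_{j+1}-u_{j+1}v_j),\qquad z_j^THz_j=-\beta_ju_ju_{j+1}. \tag{8}$$

(b) If $i\le N$ is regular, then $u_i\ne0$. With $\delta_i=a_i+\beta_{i-1}u_{i-1}/u_i$,

$$r_i=\frac{v_i}{u_i},\quad p_i=\frac{z_i}{u_i^2},\quad Hz_i=u_i(\delta_iv_i+\beta_iv_{i+1}),\quad q_i=\frac{\delta_iz_i+\beta_iu_iv_{i+1}}{u_i^2}. \tag{9}$$

(c) A standard term is $t_i=z_i/|z_i^THz_i|$. A planar term is

$$t_i=\frac{\sigma_i}{\|Hz_i\|^2}\,(Az_i+Bu_iv_{i+1}),\qquad A=1+\frac{\vartheta\delta_i^2}{\delta_i^2+\beta_i^2},\qquad B=\frac{\vartheta\delta_i\beta_i}{\delta_i^2+\beta_i^2}, \tag{10}$$

for some $\vartheta\in(0,1]$.

**Proof.** (a) The first two identities are immediate. By (6) and (7),

$$Hz_j=(\beta_{j-1}u_{j-1}+a_ju_j)v_j+\beta_ju_jv_{j+1}.$$

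This gives (8) and shows that $Hz_j\perp\mathcal K_{j-1}$. The subspace $H\mathcal K_{j-1}$ of $\mathcal K_j$ has dimension $j-1$, because $\beta_1,\dots,\beta_{j-1}\ne0$. Thus, $z_j$ spans its orthogonal complement in $\mathcal K_j$, and the minimal residual is the projection of $b$ on $z_j$.

(b) If $u_i=0$, then $z_i$ is a nonzero vector of $\mathcal K_{i-1}$ conjugate to $\mathcal K_{i-1}$, which contradicts regularity. The residual $r_i$ is a multiple of $v_i$, and $z_i^Tr_i=z_i^Tb=1$ determines the multiple. The expression for $Hz_i$ was found in (a). The stated vectors $p_i,q_i$ lie in the required affine spaces, and they are conjugate to $\mathcal K_{i-1}$ because $z_i$ and $v_{i+1}$ are.

(c) The standard case follows from $b^Tz_i=1$. In the planar case, $\delta_i^2+\beta_i^2>0$ and

$$u_iHq_i=(\delta_i^2+\beta_i^2)v_i+\beta_i(\delta_i+a_{i+1})v_{i+1}+\beta_i\beta_{i+1}v_{i+2}. \tag{11}$$

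Hence, $\vartheta=(\delta_i^2+\beta_i^2)^2/\|u_iHq_i\|^2$ lies in $(0,1]$. Substituting (9) and $b^Tq_i=\delta_i/u_i^2$ in $t_i=S_ib$ gives (10). □

For any $b\ne0$, the lemma yields at each regular index $i\le N$

$$\rho_i=\cos(p_i)=\|r_i\|^2/(\|p_i\|\,\|g\|). \tag{12}$$

We shall also use the classical Chebyshev estimate for nonsingular $H$:

$$\rho_{j+2l}\le2\chi^l\rho_j,\qquad \chi=(\kappa-1)/(\kappa+1). \tag{13}$$

It follows by multiplying the minimal residual by $P(H^2)$, where $P$ is the scaled Chebyshev polynomial of degree $l$ with $P(0)=1$ and $|P|\le2\chi^l$ on $[\lambda_m^2,\lambda_M^2]$.

### 2.1. Angle, Descent, and Length of the Planar Direction

**Theorem 2.1.** Let $H$ be any symmetric matrix. Let $d$ be the direction of a run of $m$ steps, and put $\rho=\rho_{i_m}$. Let $\Lambda\ge\lambda_M$ satisfy $\|Hv_i\|^2\le\Lambda\sigma_i$ at the planar steps; under Rule R1, one can take $\Lambda=\max\{\lambda_M,\lambda_M^2\}$. Then:

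(a) $\cos(d)\ge(2\sqrt2/3)\,\rho$.

(b) $-g^Td\ge\Lambda^{-1}\max\{1,\tfrac23(m-1)^2\rho^2\}\,\|g\|^2$.

(c) Under Rule R1,

$$\|d^P+d^N\|\le K_0\|g\|,\qquad K_0=\min\{n,\,4\kappa,\,8\lambda_M/\epsilon\}/\epsilon.$$

If $H$ is also nonsingular, then

$$\|d\|\le K\|g\|,\qquad \cos(d)\ge(K\Lambda)^{-1/2},\qquad K=K_0+3/\lambda_m^2.$$

**Proof.** By homogeneity, assume that $\|b\|=1$.

(a) A standard term has cosine $\rho_i\ge\rho$. For a planar term, (10) gives

$$\frac{|B|}{A}\le\frac{|\delta_i|\beta_i}{2\delta_i^2+\beta_i^2}\le\frac1{2\sqrt2}.$$

The vector $v_{i+1}$ is orthogonal to $b$ and $z_i$, and $|u_i|\le\|z_i\|$. Therefore, $Az_i+Bu_iv_{i+1}$ has inner product $A$ with $b$ and squared norm at most $\frac98A^2\|z_i\|^2$. So every term has cosine at least $(2\sqrt2/3)\rho$, and the same holds for the sum.

(b) All the numbers $b^Tt_i$ are positive. The first one is $1/|a_1|$ for a standard step and at least $\sigma_1/\|Hv_1\|^2$ for a planar step. Hence, $b^Td\ge1/\Lambda$.

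Now let $i=i_l$ with $l<m$, so that $i<N$. From (8), (10), and $\beta_i\le\|Hv_i\|$, we get

$$\frac1{b^Tt_i}=\beta_i|u_iu_{i+1}|\le\frac\Lambda2(u_i^2+u_{i+1}^2)\qquad\text{(standard step)},$$

$$\frac1{b^Tt_i}\le\frac{\beta_i^2}{\sigma_i}(u_i^2+u_{i+1}^2)\le\Lambda(u_i^2+u_{i+1}^2)\qquad\text{(planar step)}.$$

Only indices $j\le i_m$ occur on the right. Each $u_j^2$ occurs at most twice, and if it occurs twice, the earlier step is standard. Thus,

$$\sum_{l<m}1/(b^Tt_{i_l})\le\tfrac32\Lambda\|z_{i_m}\|^2=3\Lambda/(2\rho^2).$$

The Cauchy–Schwarz inequality then gives $(m-1)^2\le(b^Td)\cdot3\Lambda/(2\rho^2)$.

(c) Split $S=S'+S''$ into its standard and planar parts. Suppose that there is a standard step, so that $\epsilon\le\lambda_M$; otherwise, $S'=0$. By Rule R1,

$$0\preceq S'\preceq\epsilon^{-1}\sum_{i\ \rm standard}z_iz_i^T/\|z_i\|^2.$$

Hence, $\|S'\|\le\|\Gamma\|/\epsilon$, where $\Gamma$ is the Gram matrix of the unit vectors $z_i/\|z_i\|$ in this sum. By Lemma 2.1(a), its entry for the indices $i\le j$ is $\rho_j/\rho_i$. We bound $\|\Gamma\|$ by the largest row sum, in three ways.

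First, the entries are at most 1, so $\|\Gamma\|\le n$.

Second, if $H$ is nonsingular, (13) bounds each row sum by

$$2\Big(2+4\sum_{l\ge1}\chi^l\Big)=4\kappa.$$

Third, let $i<j<l$ be three successive standard indices. Put $X=u_j^2/\|z_j\|^2<1$ and $Y=u_{j+1}^2/\|z_j\|^2$. Rule R1 and (8) give $\sqrt{XY}\ge\epsilon/\lambda_M$. Consequently,

$$\frac{\rho_i^2}{\rho_l^2}\ge\frac{\|z_{j+1}\|^2}{\|z_{j-1}\|^2}=\frac{1+Y}{1-X}\ge(1+X)(1+Y)\ge(1+\epsilon/\lambda_M)^2.$$

An entry of $\Gamma$ lying $s$ places from the diagonal is therefore at most $(1+\epsilon/\lambda_M)^{-\lfloor s/2\rfloor}$. Each row sum is at most $4(1+\lambda_M/\epsilon)\le8\lambda_M/\epsilon$. This proves $\|S'\|\le K_0$.

Next, $HS''H$ is the sum of the orthogonal projectors on the vectors $Hp_i$ and $Hq_i$ of the planar steps. Planar indices differ by at least 2. By (9), the vectors $Hp_i$ are mutually orthogonal. By (11), the vectors $Hq_i$, taken alternately, form two orthogonal families. Thus, $\|HS''H\|\le3$. For nonsingular $H$, we obtain $\|S''\|\le3/\lambda_m^2$ and $\|S\|\le K$.

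Finally, $S\succeq0$ implies $\|d\|^2=b^TS^2b\le\|S\|\,b^Td$. Together with (b), this gives

$$\cos^2(d)\ge b^Td/\|S\|\ge1/(\Lambda\|S\|). \tag{14}$$

This completes the proof. □

Part (a) suggests replacing the usual stopping test $\|r_i\|\le\eta\|g\|$ with

$$\|r_i\|^2\le\eta\,\|p_i\|\,\|g\|. \tag{15}$$

Algorithm FLR already computes these norms. Since $\|r_i\|\le\|p_i\|$ by (9), test (15) is met no later than the usual one.

**Corollary 2.1.** Let $H$ be any symmetric matrix, $0<\eta<1$, and $c>0$. Suppose that a run is stopped on reaching the first index where (15) holds, or earlier. Then, $\cos(d)\ge0.94\,\eta$. Moreover, the direction $\min\{1,c\|g\|/\|d\|\}\,d$ satisfies (2) with

$$c_1=\min\{1/\Lambda,\ 0.94\,c\,\eta\},\qquad c_2=c.$$

**Proof.** By (12), $\rho>\eta$, so Theorem 2.1(a) gives the angle bound. For $c_1$, use this bound if $d$ is shortened, and Theorem 2.1(b) otherwise. □

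Neither $n$ nor $\lambda_m$ appears in these constants. Section 4 shows that the angle bound fails with the usual test, and that the shortening cannot be omitted.

### 2.2. A Rule without Thresholds

Under Rule R1, a planar step may lead to an index which is not regular, and the run must then end. The following rule avoids this. It is a local form of Bunch's pivoting strategy for tridiagonal matrices (Ref. 19), in which the scale of the pivot test also serves as the weight.

**Rule R2.** Set $\sigma_i=\max\{\|Hv_i\|,\|Hv_{i+1}\|\}$. The step is planar if and only if $4\sigma_i|\delta_i|<\beta_i^2$.

Relations (6), (7), (10), (11) implement this rule with a fixed number of stored vectors and one product by $H$ per Lanczos index.

**Theorem 2.2.** Let $H$ be any symmetric matrix. Under Rule R2, a step can be taken at every regular index with $Hp_i\ne0$, and it leads to a regular index. If $H\succ0$, all the steps are standard. Every run satisfies Theorem 2.1(a), (b) with $\Lambda=\lambda_M$, and

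$$d^THd\le-g^Td. \tag{16}$$

If $H$ is nonsingular, then

$$\|d\|\le18(\lambda_M/\lambda_m^2)\|g\|,\qquad \cos(d)\ge1/(\sqrt{18}\,\kappa).$$

**Proof.** Let $\|b\|=1$. If $Hp_i\ne0$, then $(\delta_i,\beta_i)\ne(0,0)$. A standard step thus has $\delta_i\ne0$, and $i+1$ is regular. At a planar step, $\beta_i>0$, and the matrix of the form of $H$ in the basis $z_i/u_i,\ v_{i+1}$ is

$$\begin{pmatrix}\delta_i&\beta_i\\ \beta_i&a_{i+1}\end{pmatrix},\qquad \Delta_i=\delta_ia_{i+1}-\beta_i^2\le-\tfrac34\beta_i^2. \tag{17}$$

Hence, $i+2$ is regular and $H$ is indefinite. The choice $\Lambda=\lambda_M$ is valid because $\|Hv_i\|\le\sigma_i\le\lambda_M$.

By conjugacy, it suffices to prove (16) term by term. A standard term has $t_i^THt_i=\pm b^Tt_i$. At a planar step, $|\delta_i|\le\beta_i^2/(4\sigma_i)\le\beta_i/4$. Thus, $1\le A\le17/16$ and $|B|\le\beta_i/(4\sigma_i)$. By (10) and (17),

$$\frac{t_i^THt_i}{b^Tt_i}=\frac{\sigma_i}{\delta_i^2+\beta_i^2}\Big(A\delta_i+2B\beta_i+\frac{B^2a_{i+1}}A\Big)\le\frac{17}{64}+\frac12+\frac1{16}<1.$$

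For the length, note that $\delta_1=a_1$. After a standard or a planar step, (7) gives respectively

$$\delta_{i+1}=a_{i+1}-\beta_i^2/\delta_i,\qquad \delta_{i+2}=a_{i+2}-\beta_{i+1}^2\delta_i/\Delta_i.$$

The subtracted terms have absolute value at most $4\sigma_i$ and $\sigma_i/3$. Therefore, $|\delta_i|\le5\lambda_M$ throughout the run. At a standard step,

$$\|HS_iH\|=|\delta_i|+\beta_i^2/|\delta_i|\le9\lambda_M,$$

while at a planar step $\|HS_iH\|\le2\lambda_M$. By (9) and (11), these matrices have orthogonal ranges unless their steps are consecutive. Summing the odd-numbered and the even-numbered steps separately gives $\|HSH\|\le18\lambda_M$. Hence, $\|S\|\le18\lambda_M/\lambda_m^2$, and (14) applies. □

## 3. Truncated Newton Method Based on Rule R2

Theorem 2.1 gives an alternative: either the minimal residual falls quickly, or $d$ becomes long while keeping a good angle. Algorithm TNP in Table 1 uses a Newton-type step in the first case and a line search in the second.

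If the Newton-type step is rejected, the algorithm may use the vector $s=\sum s_i$. The sum runs over the standard steps with $\delta_i<0$ and the planar steps, with respectively

$$s_i=z_i,\qquad s_i=z_i-(\beta_i/\sigma_i)u_iv_{i+1}.$$

In the planar case, $\|s_i\|^2\le2\|z_i\|^2$, and (17) gives

$$s_i^THs_i\le u_i^2(\beta_i^2/\sigma_i)(\tfrac14-2+1)<0.$$

The vectors $s_i$ are mutually conjugate. Hence, if the sum is not empty,

$$s^THs<0,\qquad \cos(s)\ge\rho/\sqrt2. \tag{18}$$

**Table 1. Algorithm TNP.** The data are $x_1\in\mathbb R^n$ and $\theta>0$. Iteration $k$ is as follows.

---

**Step 0.** Set $g=g_k$, $H=H_k$, $G=\|g\|$. If $G=0$, stop. Set $m_k=\lceil\theta G^{-1/4}\rceil$.

**Step 1.** Apply Rule R2. At each index $i$ reached, and before taking a step from it, check the following in order.

- (E1) If $\rho_i\le1/4$, go to Step 2.
- (E2) If $Hp_i=0$, set $e=p_i$ and go to Step 3.
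- (E3) If $m_k+1$ steps have been taken, set $e=d$ and go to Step 3.

**Step 2.** Let $j\ge i$ be the first index with $\rho_j\le G$ or $j=i+m_k$. Let $w$ and $\tilde w$ minimize the residual over $\mathcal K_{i-1}$ and $\mathcal K_{j-1}$; MINRES computes them from the same Lanczos vectors. For $h=\tilde w$ and then $h=w$, test

$$\|\nabla f(x_k+h)\|\le G/2,\qquad f(x_k+h)\le f(x_k)+g^Tt_1/5. \tag{19}$$

At the first success, set $x_{k+1}=x_k+h$ and end the iteration. If both fail, set $e=s$ if $s\ne0$, and $e=d$ otherwise.

**Step 3.** Starting from $\alpha=1$, double or halve $\alpha$ until

$$f(x_k+h)\le f(x_k)+g^Th/4 \tag{20}$$

holds for $h=\alpha e/\|e\|$ and fails for $2h$. Set $x_{k+1}=x_k+h$.

---

Extrapolation along directions of negative curvature is taken from Refs. 20, 11. Counting separately the iterations that halve the gradient is a familiar device for regularized Newton methods; see, e.g., Ref. 21.

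**Lemma 3.1.** Let $f\in\mathcal C^2(\mathbb R^n)$ be bounded below. Let $R>0$ satisfy

$$R\max_{\|h\|\le R}\|\nabla^2f(x_k+h)-H\|\le G/12,\qquad 24\|H\|R\le\theta^2\sqrt G. \tag{21}$$

If iteration $k$ reaches Step 3, then the line search terminates, $\cos(e)\ge1/6$, $\alpha>R/2$, and

$$f(x_k)-f(x_{k+1})\ge\alpha G/24\ge GR/48.$$

**Proof.** Call $h\ne0$ *admissible* if $\cos(h)\ge1/6$ and $h^THh\le-g^Th$. If $h$ is admissible, so is $\tau h$ for $0<\tau\le1$. An admissible $h$ with $\|h\|\le R$ satisfies (20), because Taylor's formula gives

$$f(x_k+h)-f(x_k)\le g^Th/2+G\|h\|/24\le g^Th/4.$$

We claim that $Re/\|e\|$ is admissible. Every step of the run starts at an index with $\rho_i>1/4$. If $e=p_i$ or $e=s$, the claim follows from (12) or (18). If $e=d$, then $d$ is admissible by Theorem 2.2, and it remains to show that $\|d\|\ge R$.

In case (E3), Theorem 2.1(b) gives

$$\|d\|\ge-g^Td/G\ge m_k^2G/(24\|H\|)\ge R.$$

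Otherwise, $e=d$ was chosen at Step 2. Then, all the steps were standard with positive curvature, so $y_j=\sum_{l<j}t_l$ for $j\le i$. We have

$$w=\sum_{l<i}\xi_lt_l,\qquad \xi_l=1-\rho_i^2/\rho_l^2\in(0,1],\qquad \xi_1\ge15/16.$$

For $i=N+1$, this holds because $\rho_i=0$. For $i\le N$, the sum equals $\rho_i^2\sum_{j\le i}u_j^2y_j$. By Lemma 2.1, the residual of this vector is $G\rho_i^2z_i$, which is the minimal one.

By conjugacy, $w^THw=\sum\xi_l^2\,b^Tt_l\le b^Tw$, so $w$ is admissible. The terms $t_l$ have positive inner products with one another, so $\|w\|\le\|d\|$. If $\|w\|\le R$, then

$$\|\nabla f(x_k+w)\|\le G/4+G/12,\qquad f(x_k+w)-f(x_k)\le g^Tw/4\le\tfrac{15}{64}\,g^Tt_1,$$

and $w$ would pass (19). Hence, $\|d\|\ge\|w\|>R$, which proves the claim.

Thus, (20) holds for all the steplengths up to $R$. It fails for large steplengths, since $f$ is bounded below. The search therefore ends with $2\alpha>R$, and (20) gives the decrease. □

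**Theorem 3.1.** Let $f\in\mathcal C^2(\mathbb R^n)$, let $\mathcal L=\{x:f(x)\le f(x_1)\}$ be compact, and let $\theta>0$. Unless Algorithm TNP stops at a stationary point, we have:

(i) $g_k\to0$, and no limit point of $\{x_k\}$ is a local maximizer.

(ii) If a limit point $x^*$ has $\nabla^2f(x^*)\succ0$, then $x_k\to x^*$ Q-superlinearly. The rate is Q-quadratic if $\nabla^2f$ is Lipschitz continuous near $x^*$.

Suppose in addition that, on $\mathbb R^n$, $\|\nabla^2f\|\le L_1$ and $\nabla^2f$ is Lipschitz continuous with constant $L_2>0$. For $0<\epsilon_g<\|g_1\|$, put $F=f(x_1)-\min f$ and

$$c=\min\Big\{\frac{\theta^2}{24L_1},\frac1{\sqrt{12L_2}}\Big\},\qquad Q=1+\frac{48F}{c\,\epsilon_g^{3/2}},\qquad J=1+\log_2\frac{\sqrt{2L_1F}}{\epsilon_g}.$$

Then, whether or not the algorithm stops:

(iii) An iterate with $\|g_k\|\le\epsilon_g$ is reached after at most $QJ$ iterations and at most

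$$Q\,(19\,\theta\,\epsilon_g^{-1/4}+6J)=O(\epsilon_g^{-7/4})$$

Hessian-vector products. The number of evaluations of $f$ and $\nabla f$ is $O(\epsilon_g^{-3/2}\log^2(1/\epsilon_g))$. The constants do not depend on $n$.

**Proof.** (i) Let $M>0$ bound $\|\nabla^2f\|$ within distance 1 of $\mathcal L$. Then, (21) holds with

$$R=\min\{1,\ G/(24M),\ \theta^2\sqrt G/(24M)\}.$$

An iteration ending at Step 3 reduces $f$ by at least $GR/48$. An iteration ending at Step 2 reduces $f$ by at least $G^2/(5M)$, by Theorem 2.1(b) with $m=1$. The reductions are summable, so $g_k\to0$. Since $f(x_k)$ decreases strictly, every limit point is approached by points of larger value.

(ii) Let $x_k$ be close to $x^*$. Then, $H\succ0$ has a bounded condition number and $G$ is small. Since $m_k\ge\theta G^{-1/4}$, we have $2\chi^{\lfloor m_k/2\rfloor}\le\min\{1/4,G\}$. By (13), exit (E1) occurs and $\|H\tilde w+g\|\le G^2$. Hence, $\tilde w=-H^{-1}g+O(G^2)$, and

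$$\nabla f(x_k+\tilde w)=o(G),\qquad f(x_k+\tilde w)-f(x_k)=-\tfrac12g^TH^{-1}g+o(G^2).$$

Moreover, $g^TH^{-1}g\ge G^4/(g^THg)=-g^Tt_1\ge G^2/M$. So $\tilde w$ passes (19). The usual estimate for the Newton step now gives $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$, and $O(\|x_k-x^*\|^2)$ in the Lipschitz case. In particular, the whole sequence converges to $x^*$.

(iii) Conditions (21) hold with $R=c\sqrt G$. Consider the iterations before the first one with $G\le\epsilon_g$, and cut this sequence after every iteration that reaches Step 3. By Lemma 3.1, there are at most $Q$ groups.

Within a group, $G$ is at least halved from one iteration to the next. Also, $\epsilon_g<G\le\sqrt{2L_1F}$, since $\nabla f$ is $L_1$-Lipschitz continuous. A group thus has at most $J$ iterations, and over a group

$$\sum G^{-1/4}\le\epsilon_g^{-1/4}/(1-2^{-1/4})\le6.3\,\epsilon_g^{-1/4}.$$

Step 1 ends at an index $i\le2m_k+3$, and Step 2 adds at most $m_k$ indices. An iteration therefore uses at most $3m_k+3\le3\theta G^{-1/4}+6$ products. Summation gives the stated bound.

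Finally, Lemma 3.1 gives $c\sqrt{\epsilon_g}/2<\alpha\le24F/\epsilon_g$. A line search takes at most $2+|\log_2\alpha|$ trials, and the rest of an iteration takes a bounded number of evaluations. □

The algorithm does not need to know $L_1$ or $L_2$. With $\theta=L_1^{1/2}L_2^{-1/4}$, the leading term of the product count is an absolute constant times $FL_1^{1/2}L_2^{1/4}\epsilon_g^{-7/4}$.

## 4. Worst-Case Examples

All the matrices below are tridiagonal and $b=e_1$, so the Lanczos vectors are the coordinate vectors.

**Theorem 4.1.** Let $n\ge3$, $0<\mu\le1/128$, $0<\epsilon\le1/48$, $0\le\eta\le1/2$, and

$$\Phi=\min\{n,1/\mu\}/\epsilon+1/\mu^2.$$

Consider all the indefinite symmetric matrices of order $n$ with $\mu\le\lambda_m\le\lambda_M\le1$, all $g\ne0$, and all the runs of Rule R1 with $\epsilon_i=\epsilon$ and $\rho>\eta$. Then,

$$\Phi/400\le\sup\|d\|/\|g\|\le4\Phi,$$

$$\tfrac12\max\{\eta,\Phi^{-1/2}\}\le\inf\cos(d)\le114\max\{\eta,\Phi^{-1/2}\}.$$

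**Proof.** Theorem 2.1, with $\Lambda=1$ and $K\le4\Phi$, gives the upper bound on the length and the lower bound on the cosine.

For the other two bounds, let $T$ be a nonsingular indefinite tridiagonal matrix with positive off-diagonal entries and $\|T\|\le2$. Let $z_j$ be its vectors (7). For $0<\tau\le1$, put

$$H=\frac18\begin{pmatrix}1&\tau e_1^T\\ \tau e_1&T+\tau^2e_1e_1^T\end{pmatrix}=\frac18\,U\begin{pmatrix}1&0\\0&T\end{pmatrix}U^T,\qquad U=I+\tau e_2e_1^T. \tag{22}$$

Since $\|U\|,\|U^{-1}\|\le2$, we have $\|H\|\le1$ and $\|H^{-1}\|\le32\max\{1,\|T^{-1}\|\}$. An identity block can be appended to reach the order $n$. The first step is standard and contributes $8e_1$. Direct multiplication shows that the subsequent vectors (7) of $H$ are

$$\tilde z_{j+1}=(1,\,-z_j/\tau),\qquad\text{with}\quad H\tilde z_{j+1}=(0,\,-Tz_j/(8\tau)). \tag{23}$$

We make two choices of $T$.

*First choice.* Let $\ell\ge2$ be the largest even integer not exceeding $\min\{n-1,1/(64\mu),1/(24\epsilon)\}$, and put $a=24\epsilon\le1/\ell$. Let $T_0$ have order $\ell$, zero diagonal, and off-diagonal entries $\ell^{-1/2},1,\dots,1$. Take $T=T_0+ae_1e_1^T$, so that $\|T\|\le2$.

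Solving the two-term recurrences shows that the entries of $T_0^{-1}$ vanish when the two indices have equal parity. The other entries have absolute value at most $\sqrt\ell$ in the first row and column, and at most 1 elsewhere. Hence, $\|T_0^{-1}e_1\|^2\le\ell^2/2$ and $\|T_0^{-1}\|^2\le3\ell^2/2$. As $(T_0^{-1})_{11}=0$, we have

$$T^{-1}=T_0^{-1}-aT_0^{-1}e_1e_1^TT_0^{-1}.$$

It follows that $\|T^{-1}\|\le2\ell$ and $\|H^{-1}\|\le1/\mu$.

For $T$, recurrence (7) gives $|u_j|=a\sqrt\ell$ for even $j$ and $|u_j|=\ell^{-1/2}$ for odd $j\ge3$. Therefore,

$$\|z_j\|^2\le2,\qquad |z_j^TTz_j|=a,\qquad j=1,\dots,\ell. \tag{24}$$

By (23), each $\tilde z_{j+1}$ has a Rayleigh quotient of absolute value at least $a/24=\epsilon$. All the steps are thus standard, and those after the first contribute $8\tau^2\tilde z_{j+1}/a$. Put $D_1=8\ell/a=\ell/(3\epsilon)$.

*Second choice.* Let $T$ have order 2, zero diagonal, and off-diagonal entry $32\mu$. Again, $\|H^{-1}\|\le1/\mu$. The second step has $\delta_2=0$. It is planar and contributes $\tau^2\tilde z_2/(16\mu^2)$. Put $D_2=1/(16\mu^2)$.

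In both cases, the complete run has $\rho\ge\tau/\sqrt3$. The first two coordinates of $d$ are $8+\tau^2D$ and $-\tau D$, with $D=D_1$ or $D=D_2$. Take the choice with the larger $D$.

If $\epsilon\le\mu$, then $\ell\ge\min\{n,1/\mu\}/128$, so $\Phi\le384D_1+16D_2$. If $\epsilon>\mu$, then $\Phi\le2/\mu^2=32D_2$. Hence, $D\ge\Phi/400$; also, $D\ge D_2\ge8$.

The value $\tau=1$ gives $\|d\|\ge D$. The value $\tau=\max\{2\eta,\sqrt{8/D}\}$ gives

$$\cos(d)\le(8+\tau^2D)/(\tau D)\le2\tau\le114\max\{\eta,\Phi^{-1/2}\}.$$

For both values, $\rho>\eta$. □

Since $\Phi\to\infty$ as $\mu\to0$, the shortening in Corollary 2.1 is necessary. Four further examples concern the other statements.

**Example 4.1.** The constant in Theorem 2.1(a) is exact for general runs. Take the diagonal $(1,-1)$, the off-diagonal entry $\sqrt2$, and one planar step. Then, $\rho=\vartheta=1$ and $B/A=1/(2\sqrt2)$, so $\cos(d)=2\sqrt2/3$.

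**Example 4.2.** The growth in Theorem 2.1(b) has the right order. Apply $m=\ell$ standard steps to the matrix $T$ of (24), with $a=1/\ell$. Then, $b^Td=m^2$, while $\rho^2\ge1/2$ and one can take $\Lambda=2$.

**Example 4.3.** The usual stopping test does not give a uniform angle, even for $n=4$. Take the diagonal $(a,0,-a,0)$ and the off-diagonal $(\beta,\beta,\gamma)$, with $0<a<\epsilon$ and $\beta,\gamma>0$. Then, $z_3=(1,-a/\beta,-1,0)$, $\|r_3\|=\|g\|$, and $\delta_3=0$. So Algorithm FLR takes two planar steps for every $\eta<1$. The first term does not depend on $\gamma$, and the second is $z_3/\gamma^2$. As $\gamma\to0$, $\cos(d)\to(2+a^2/\beta^2)^{-1/2}$, which is arbitrarily small for small $\beta$.

**Example 4.4.** Consider any rule that chooses the step at $i$ from $b$ and $Hv_1,\dots,Hv_{i+1}$, and takes only standard steps when $H\succ0$. No such rule improves the orders in Theorem 2.2. For $0<\nu\le1$, let

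$$T=\begin{pmatrix}\nu^2&\nu&0\\ \nu&2&1\\0&1&\gamma\end{pmatrix}.$$

For $\gamma=2$, this matrix is positive definite. The first step is therefore standard also for $\gamma=1/2$. In that case, $\det T=-\nu^2/2$ and all the cofactors have absolute value at most $\nu$. Thus, $\lambda_m\ge\nu/6$ and $\lambda_M\le4$, and

$$\|d\|\ge b^Tt_1=\nu^{-2}\ge\lambda_M/(144\lambda_m^2).$$

For the angle, form the matrix (22) from this $T$, with $\tau=\nu$. By the same argument, the first two steps are standard. After them, $\cos(d)\le2\nu$, while $\kappa\le384/\nu$. In both cases, $\kappa\to\infty$ as $\nu\to0$.

## 5. Conclusions

The planar direction of Ref. 1 admits bounds that do not depend on the dimension, and Theorem 4.1 identifies their exact order for normalized Hessians. With the stopping test (15), the direction satisfies a uniform angle condition without any nonsingularity assumption. Its guaranteed descent grows quadratically during the inner iterations, and this yields the $O(\epsilon_g^{-7/4})$ product count of Algorithm TNP.

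The proofs rely on exact orthogonality and conjugacy, and we have not tested the method numerically. The effect of rounding errors, convergence to second-order points, and the removal of the logarithm from the outer iteration count are not addressed here.
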